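# Convergence of the Asynchronous Distributed Dual Proximal Gradient via Two Lagrangian Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, self-contained convergence proof for the node-based asynchronous dual proximal gradient algorithm of Notarnicola and Notarstefano. The proof follows a single realization of the local timers. It uses two inequalities for the Lagrangian and the divergence of the harmonic series, and it needs no conjugate calculus, Lyapunov function or conditional expectation. It gives almost sure convergence of the dual cost from every initial condition, even if no dual solution exists. We also show that the step-size constant printed in the original theorem is incorrect and can make the algorithm diverge. Our step-size condition contains the original rule for every valid choice of that constant.

## I. Introduction

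Networks of processors often have to minimize a sum of local costs without a common clock. Notarnicola and Notarstefano [1] proposed an algorithm for this task in which a node, woken by its own timer, updates its own Lagrange multipliers with a constant local step-size. Their main result [1, Theorem V.14] states that the dual cost converges to its optimal value with high probability.

The analysis in [1] uses smoothness of conjugate functions and the Moreau decomposition to identify the algorithm with a randomized block-coordinate proximal gradient method. Convergence is then imported from Richtárik and Takáč [2]. Their iteration bound involves the radius of the initial sublevel set, which is infinite for this dual problem. Lu and Xiao [3, Theorem 1], extending a technique of Nesterov [4], avoid that radius by estimating the expected decrease of the cost plus a squared distance to a minimizer. Salzo and Villa [5, Theorem 4.9] also allow longer steps and an unattained infimum. The reduction in [1] followed by [3] or [5] is the simplest earlier route known to us.

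A different line of work concerns Dykstra's algorithm. Boyle and Dykstra [6] and Gaffke and Mathar [7] proved its convergence without dual solutions, by playing square-summable steps against the growth of the multipliers. Hundal and Deutsch [8] considered non-cyclic orders. Pang extended the method to sums of convex functions [9] and to deterministic distributed algorithms [10]. Wang and Pong [11] treated cyclic proximal gradient steps on the dual of a best approximation problem.

This paper makes two contributions. The first and main one is a direct proof of convergence. If we remember the last proximal point computed by each node, the primal variables always minimize the Lagrangian exactly. Two inequalities follow: the gain in dual value controls the length of each step, and the constraint residual controls the distance from the optimal dual value. It then suffices to look at the time windows in which all nodes wake up. Probability is used only to show that there are enough such windows.

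The second contribution is a necessary correction. The theorem in [1] allows step-sizes $\alpha_i\le 1/L_i$, where $L_i$ is an explicit expression claimed to be a block Lipschitz constant. That claim is wrong, and **with the printed $L_i$ the theorem is false** (Proposition VI.1). We prove its full conclusion under a condition that contains $\alpha_i\le1/\hat L_i$ for *every* valid choice of block Lipschitz constants $\hat L_i$. The condition also contains the printed rule on all graphs of maximum degree at most three, and the printed rule can fail at degree four.

Our argument relates to earlier work as follows. The final summation step is the device of [6], [7], in the form found in [9, (2.18) and Proposition 2.11]. There it is applied to exact block maximization, with every block visited in every cycle, and is followed by a cluster-point argument. Here only some windows need to visit every block, and no cluster point is extracted. Writing the proximal step through an auxiliary primal variable goes back to Tseng's alternating minimization [12]. With corrected constants and a finite initial cost, convergence can also be deduced from [5]. What we offer is a proof that dispenses with both the reduction and the coordinate-descent theory. Like the statement in [1], and unlike [3] and [5], our theorem gives no rate.

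Sections II–IV recall the problem, its dual and the algorithm. Section V contains the whole convergence proof, and Section VI discusses step-sizes.

*Notation.* Norms without a subscript are Euclidean, $I_X$ is the indicator function of $X$, and $\varphi^*$ is the conjugate of $\varphi$. We write $\operatorname{prox}_\varphi(v):=\arg\min_x\{\varphi(x)+\frac12\|x-v\|^2\}$. Statement numbers for [1] refer to its arXiv version.

## II. Problem set-up and network structure

The problem is
$$
\min_{x\in\mathbb R^d}\ \sum_{i=1}^n\big(f_i(x)+g_i(x)\big), \tag{1}
$$
where $f_i,g_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ are proper, closed and convex, and $f_i$ is strongly convex with parameter $\sigma_i>0$. The constraint qualification of [1, Assumption II.2] implies the following assumption, which is all we need.

**Assumption II.1 (Feasibility).** The cost in (1) is finite at some point.

The $n\ge2$ nodes communicate over a connected undirected graph, and $\mathcal N_i$ is the set of neighbors of node $i$. Each node has two copies $x_i,z_i$ of the variable. We write $\mathbf x=(x_1,\dots,x_n)$, $\mathbf z=(z_1,\dots,z_n)$ and $p=(\mathbf x,\mathbf z)$. The constraint residual of node $i$ is
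$$
A_ip:=\big((x_i-x_j)_{j\in\mathcal N_i},\ x_i-z_i\big),
$$
and $Ap:=(A_1p,\dots,A_np)$. Problem (1) amounts to minimizing $H(p):=\sum_i\big(f_i(x_i)+g_i(z_i)\big)$ subject to $Ap=0$.

## III. Dual problem derivation

Let $y_i=\big((\lambda_i^j)_{j\in\mathcal N_i},\mu_i\big)$ be the multiplier of $A_ip=0$, let $y=(y_1,\dots,y_n)$, and set
$$
u_i:=\sum_{j\in\mathcal N_i}(\lambda_i^j-\lambda_j^i)+\mu_i .
$$
The Lagrangian is
$$
L(p,y):=H(p)+y^\top Ap=\sum_{i=1}^n\big(f_i(x_i)+u_i^\top x_i\big)+\sum_{i=1}^n\big(g_i(z_i)-\mu_i^\top z_i\big), \tag{2}
$$
and the dual function is $q(y):=\inf_pL(p,y)$. The dual cost of [1] is
$$
\Gamma(y):=-q(y)=F^*(y)+\sum_i g_i^*(\mu_i),\qquad F^*(y):=\sum_i f_i^*(-u_i).
$$
We put $\Gamma^\star:=\inf\Gamma$. By Assumption II.1 there is $\bar p$ with $A\bar p=0$ and $H(\bar p)<\infty$. Hence $q$ is bounded above by $H(\bar p)$.

## IV. Distributed dual proximal algorithm

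The initial multiplier $y(0)=y_0$ is arbitrary, and each $x_k(0)$ minimizes $f_k(x)+u_k^\top x$. When node $i$ wakes up, the following step is performed:
$$
\begin{aligned}
z_i^+&=\operatorname{prox}_{g_i/\alpha_i}(x_i+\mu_i/\alpha_i),\\
y_i^+&=y_i+\alpha_i\,A_i(\mathbf x,\mathbf z^+),\\
x_k^+&=\arg\min_x\big\{f_k(x)+(u_k^+)^\top x\big\},\qquad k=1,\dots,n.
\end{aligned}\tag{3}
$$
For $k\ne i$, the variables $z_k$ and $y_k$ stay unchanged. The last line changes $x_k$ only at node $i$ and its neighbors.

**Remark IV.1.** With $\tilde\mu_i:=\mu_i+\alpha_ix_i$, the second line of (3) reads
$$
{\lambda_i^j}^+=\lambda_i^j+\alpha_i(x_i-x_j),\qquad
\mu_i^+=\tilde\mu_i-\alpha_i\operatorname{prox}_{g_i/\alpha_i}(\tilde\mu_i/\alpha_i).
$$
So (3) is exactly [1, Algorithm 2]. We have only given the name $z_i$ to the proximal point. Its initial value is irrelevant. □

We write $p(t),y(t)$ for the state after $t$ steps. The timers in [1] are i.i.d. exponential, and by memorylessness they produce the following activation model.

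**Assumption IV.2 (Local timers).** The successive awake nodes are independent and uniform on $\{1,\dots,n\}$.

## V. Analysis of the distributed algorithm

For $h=(h_1,\dots,h_n)$, put $\|h\|_\sigma^2:=\sum_k\sigma_k\|h_k\|^2$ and $B_ih:=A_i(h,0)$. Let $\ell_i$ be the smallest constant such that
$$
\|B_ih\|^2\le\ell_i\,\|h\|_\sigma^2\qquad\text{for all }h. \tag{4}
$$
It depends only on the parameters $\sigma_k$ of node $i$ and its neighbors, and is computed in Section VI.

### A. Two inequalities

**Lemma V.1.** *Once every node has woken up, the current $p$ minimizes $L(\cdot,y)$, and $q(y)=L(p,y)$ is finite. Moreover, for all $p'=(\mathbf x',\mathbf z')$ and all multipliers $w$,*
$$
L(p',y)\ \ge\ q(y)+\tfrac12\|\mathbf x'-\mathbf x\|_\sigma^2, \tag{5}
$$
$$
q(w)\ \le\ q(y)+\|w-y\|\,\|Ap\|. \tag{6}
$$

*Proof.* The optimality condition for the first line of (3) is $\mu_i^+=\mu_i+\alpha_i(x_i-z_i^+)\in\partial g_i(z_i^+)$. Neither $z_i$ nor $\mu_i$ changes until node $i$ wakes up again, so $z_i$ minimizes its term in (2). By construction, $x_i$ minimizes its own term, which is $\sigma_i$-strongly convex. This proves the first assertion and (5). Finally,
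$$
q(w)\le L(p,w)=q(y)+(w-y)^\top Ap,
$$
which gives (6). ∎

**Lemma V.2.** *Let $0<\alpha_i<2/\ell_i$ for all $i$. There is a constant $c>0$ such that, once every node has woken up, each step satisfies*
$$
q(y^+)-q(y)\ \ge\ c\,\big(\|\mathbf x^+-\mathbf x\|^2+\|y^+-y\|^2\big). \tag{7}
$$

*Proof.* Let $i$ be the awake node, $h:=\mathbf x^+-\mathbf x$ and $s:=y_i^+-y_i$. By (3), $A_ip^+=s/\alpha_i+B_ih$. Using Lemma V.1 and then (4), we get
$$
q(y^+)=L(p^+,y)+s^\top A_ip^+\ \ge\ q(y)+\tfrac12\|h\|_\sigma^2-\sqrt{\ell_i}\,\|h\|_\sigma\|s\|+\frac{\|s\|^2}{\alpha_i}.
$$
The quadratic form $\frac12a^2-\sqrt{\ell_i}\,ab+b^2/\alpha_i$ is positive definite because $\ell_i<2/\alpha_i$. ∎

### B. Convergence of the node-based asynchronous algorithm

**Theorem V.3.** *Let Assumptions II.1 and IV.2 hold, and let $0<\alpha_i<2/\ell_i$ for all $i$. Then, for every $y_0$, we have $\Gamma(y(t))\to\Gamma^\star$ almost surely. In particular, for every $\varepsilon>0$ and $\rho\in(0,1)$ there is $\bar t(\varepsilon,\rho)$ such that*
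$$
\Pr\big(\Gamma(y(t))-\Gamma^\star\le\varepsilon\big)\ge1-\rho\qquad\text{for all }t\ge\bar t .
$$

*Proof.* For $k\ge1$, let window $k$ consist of the $n$ steps from time $(k-1)n$ to time $kn$. Call $k$ a *sweep* if every node wakes up in window $k$. The windows are sweeps independently, each with probability $n!/n^n>0$. By the strong law of large numbers, the $j$-th sweep almost surely has index $O(j)$, so that
$$
\sum_{k\text{ sweep}}\frac1k=\infty. \tag{8}
$$
Fix a realization satisfying (8), and fix a multiplier $w$. Below, $k$ exceeds the first sweep $k_0$, and the implied constants do not depend on $k$.

From time $k_0n$ on, $q(y(t))$ is finite, nondecreasing by (7), and bounded above. It therefore has a finite limit $q_\infty$, and the gains
$$
\delta_k:=q\big(y(kn)\big)-q\big(y((k-1)n)\big)\ge0
$$
are summable. By (7), $\mathbf x$ and $y$ travel a total distance $O(\sqrt{\delta_k})$ during window $k$. The Cauchy–Schwarz inequality then gives
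$$
\|w-y(kn)\|=O\Big(1+\sum_{k_0<l\le k}\sqrt{\delta_l}\Big)=O(\sqrt k). \tag{9}
$$

Now let $k$ be a sweep, and let the step from $\tau$ to $\tau+1$ be the last one of node $i$ in window $k$. Then $z_i(kn)=z_i(\tau+1)$, so (3) gives
$$
A_i\,p(kn)=\frac{y_i(\tau+1)-y_i(\tau)}{\alpha_i}+B_i\big(\mathbf x(kn)-\mathbf x(\tau)\big)=O\big(\sqrt{\delta_k}\big). \tag{10}
$$
This holds for every $i$. Substituting (9) and (10) in (6), we obtain
$$
q(w)\le q_\infty+O\big(\sqrt{k\,\delta_k}\big)\qquad\text{for every sweep }k>k_0 .
$$
The infimum of $k\delta_k$ over these sweeps is zero, since otherwise (8) would force $\sum_k\delta_k=\infty$. Hence $q(w)\le q_\infty$. As $w$ was arbitrary, $q_\infty=\sup q=-\Gamma^\star$.

The last assertion holds because almost sure convergence implies convergence in probability. ∎

**Remark V.4 (Other activation rules).** The proof works unchanged with windows of any fixed length. It shows convergence along every activation sequence satisfying (8). This includes cyclic orders and, almost surely, independent exponential timers with unequal rates. □

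## VI. Step-size rules and a counterexample

This section is not used in the proof of Theorem V.3. It compares our step-size condition with the rule printed in [1, Theorem V.14], namely
$$
0<\alpha_i\le\frac1{L_i},\qquad
L_i=\sqrt{\frac1{\sigma_i^2}+\sum_{j\in\mathcal N_i}\Big(\frac1{\sigma_i}+\frac1{\sigma_j}\Big)^2}. \tag{11}
$$

### A. Failure of the printed constant

The proof of [1, Lemma V.8] treats $\nabla f_i^*(-u_i)$ as a $1/\sigma_i$-Lipschitz function of $y_i$. However, $u_i$ contains the sum of all $|\mathcal N_i|+1$ components of $y_i$, so a factor $\sqrt{|\mathcal N_i|+1}$ is missing. The error affects the theorem itself.

**Proposition VI.1.** *There are problems satisfying all hypotheses of [1, Theorem V.14], including (11), for which $\Gamma(y(t))\to+\infty$ almost surely. This can happen on a graph of maximum degree four. It can also happen with $\sigma_i=1$ and $\alpha_i=1/L_i$ at every node.*

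*Proof.* Take $d=1$ and $f_1(x)=x^2/2$, so that $\sigma_1=1$. Let $f_j(x)=\sigma_jx^2/2+I_{\{0\}}(x)$ for $j\ne1$, and $g_i=I_{\{0\}}$ for all $i$. The domains of $\sum_if_i$ and $\sum_ig_i$ both equal $\{0\}$. Their relative interiors therefore meet, as required in [1].

Here $x_1=-u_1$, while the other $x_j$ and all proximal points vanish. Also $\Gamma(y)=u_1^2/2$ and $\Gamma^\star=0$. Start with $u_1\ne0$. By (3), a step of node $1$ multiplies $u_1$ by $1-(|\mathcal N_1|+1)\alpha_1$. A step of $j\in\mathcal N_1$ multiplies it by $1-\alpha_j$, and other steps leave it unchanged. Set
$$
\kappa:=\big|1-(|\mathcal N_1|+1)\alpha_1\big|\prod_{j\in\mathcal N_1}|1-\alpha_j| .
$$
If $\kappa>1$, the strong law gives $t^{-1}\log|u_1(t)|\to n^{-1}\log\kappa>0$ almost surely, and $\Gamma(y(t))\to+\infty$.

For the first example, take a star with center $1$ and four leaves with $\sigma_j=20$. Then $L_1=\sqrt{5.41}$ and $L_j=\sqrt{1.105}$. The step-sizes $\alpha_1=0.42$ and $\alpha_j=0.02$ satisfy (11), and $\kappa=1.1\cdot0.98^4>1$.

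For the second, let all $\sigma_i=1$ and $\alpha_i=1/L_i=(1+4|\mathcal N_i|)^{-1/2}$. Take a tree in which node $1$ has degree $20$ and each of its neighbors has degree $2550$. Then $\alpha_1=1/9$ and $\alpha_j=1/101$ for $j\in\mathcal N_1$, so
$$
\kappa=\tfrac43\big(\tfrac{100}{101}\big)^{20}\ge\tfrac43\cdot\tfrac{81}{101}>1 .
$$
∎

### B. Rules covered by Theorem V.3

Let $D:=\operatorname{diag}(\sigma_1,\dots,\sigma_n)\otimes I_d$, with $I_d$ the identity matrix. By (4), $\ell_i$ is the largest eigenvalue of $B_iD^{-1}B_i^\top=M_i\otimes I_d$, where
$$
M_i:=\frac1{\sigma_i}\mathbf 1\mathbf 1^\top+\operatorname{diag}\big((1/\sigma_j)_{j\in\mathcal N_i},\,0\big) \tag{12}
$$
is positive definite of order $|\mathcal N_i|+1$.

**Proposition VI.2.** *The condition $\alpha_i<2/\ell_i$ holds in each of the following cases.*

*(a) $\alpha_i\le2/\bar\ell_i$, where*
$$
\bar\ell_i:=\frac{|\mathcal N_i|+1}{\sigma_i}+\max_{j\in\mathcal N_i}\frac1{\sigma_j}.
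$$

*(b) The printed rule (11) holds, and either $|\mathcal N_i|\le3$, or $|\mathcal N_i|\le12$ and all $\sigma_k$ are equal.*

*(c) For every $i$, we have $\alpha_i\le1/\hat L_i$, where $\hat L_i>0$ is any Lipschitz constant of $\nabla_{y_i}F^*$ with respect to $y_i$, uniformly in the other blocks. In this case $\ell_i$ is computed from suitably chosen valid strong convexity parameters.*

*Proof.* (a) The largest eigenvalues of the two terms in (12) add up to $\bar\ell_i$. The top eigenspace of the first term is spanned by $\mathbf 1$, which is not an eigenvector of the second. Hence $\ell_i<\bar\ell_i$.

(b) By positive definiteness and Cauchy–Schwarz,
$$
\ell_i<\operatorname{tr}M_i=\frac1{\sigma_i}+\sum_{j\in\mathcal N_i}\Big(\frac1{\sigma_i}+\frac1{\sigma_j}\Big)\le\sqrt{|\mathcal N_i|+1}\;L_i .
$$
The right-hand side is at most $2L_i$ when $|\mathcal N_i|\le3$. If all parameters equal $\sigma$ and $|\mathcal N_i|\le12$, then
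$$
\sigma\ell_i<|\mathcal N_i|+2\le2\sqrt{1+4|\mathcal N_i|}=2\sigma L_i .
$$

(c) Each $\varphi_k(u):=f_k^*(-u)$ is convex and differentiable. We use the following standard fact [13, Theorem 18.15]: if $\beta>0$ and $(\nabla\varphi_k(u+v)-\nabla\varphi_k(u))^\top v\le\beta\|v\|^2$ for all $u,v$, then $f_k$ is $1/\beta$-strongly convex.

Changing $y_i$ by $s$ changes each $u_k$ by some $v_k$. Here $v_i$ is the sum of the components of $s$, and $v_j=-s_j$ for $j\in\mathcal N_i$. The Lipschitz hypothesis gives
$$
\sum_k\big(\nabla\varphi_k(u_k+v_k)-\nabla\varphi_k(u_k)\big)^\top v_k\le\hat L_i\|s\|^2 .
$$
Every summand is nonnegative, so each obeys this bound separately. The $u_k$ are arbitrary, because the $\mu_k$ are.

Taking all components of $s$ equal shows that $f_i$ is $(|\mathcal N_i|+1)/\hat L_i$-strongly convex. Taking only $s_j$ nonzero shows that $f_j$ is $1/\hat L_i$-strongly convex for $j\in\mathcal N_i$. Let $\sigma_k$ be the largest of the finitely many parameters obtained for $f_k$ as $i$ varies. Then $\bar\ell_i\le2\hat L_i$ for all $i$, and (a) applies. ∎

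By (c), Theorem V.3 contains the theorem of [1] on every instance where the $L_i$ really are block Lipschitz constants, and under every repair of those constants. Rule (a) uses the same local information as (11).

**Remark VI.3 (Sharpness).** The number $2$ in Theorem V.3 cannot be increased. For the star in Proposition VI.1, $\ell_1\to|\mathcal N_1|+1$ as the parameters $\sigma_j$ of the leaves tend to infinity. Any $\alpha_1>2/(|\mathcal N_1|+1)$ gives $\kappa>1$ when the other step-sizes are small enough. □

## VII. Conclusions

We have proved almost sure convergence of the dual cost for the asynchronous algorithm of [1], directly from its Lagrangian. After a sweep, the optimality gap is bounded by a multiplier distance of order $\sqrt k$ times a residual of order $\sqrt{\delta_k}$. Since the gains $\delta_k$ are summable and sweeps are frequent, this product becomes arbitrarily small. The argument also identifies a correct local step-size rule to replace the printed one.
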